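# Multiterminal Coding Theorems for Countable Alphabets: Two Terminals versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coding theorem is usually carried from finite to countable alphabets by keeping its formula, by merging the rare symbols, or by discarding them. We examine these three rules in two problems, for memoryless sources of finite entropy and any number of terminals. For variable-length Slepian–Wolf coding with a prescribed error exponent, we use unified typicality to determine the rate region in the limit of large list size. For zero-rate hypothesis testing against a strictly positive alternative at finite divergence, we determine the optimal exponent. With two terminals, all three rules give these answers. With three terminals, each rule fails in one of the problems. In particular, for any given positive error exponent, there are sources that need arbitrarily many bits above the joint entropy, although their truncations can be compressed with zero error at an asymptotic excess of at most four bits. There are also hypotheses for which the classical zero-rate formula gives zero while the true exponent is almost the centralized one.

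## I. Introduction

Much of multiterminal information theory rests on strong typicality and the Markov lemma [1], and is therefore stated for finite alphabets. Ho and Yeung [2] introduced unified typicality to remove this restriction, and Ho [3] proved a Markov lemma for it. Further versions now cover abstract alphabets [4], [5], and Ho's lemma has been applied to common randomness [6]. These results suggest that a source of finite entropy behaves like the finitely supported distributions near it. This paper asks whether that is true of the optimal performance in a multiterminal problem.

The first problem we consider is Slepian–Wolf coding [7]. When the error probability only has to vanish, the finite-alphabet region remains valid for countable alphabets [8]. We use variable-length codes and require a given error exponent. For finite alphabets, such exponents were studied in [9], [10], and zero-error codes in [11]. The second problem is hypothesis testing with zero-rate communication. For finite alphabets and a positive alternative, it was solved by Han [12] and by Shalaby and Papamarcou [13]; see also [14].

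In both problems, the finite-alphabet formula is an optimization over joint distributions with given marginals. On a countable alphabet it has two extensions. One allows all such distributions and arises from merging rare symbols. The other allows only finitely many probabilities to change and arises from discarding rare symbols. We prove that Slepian–Wolf list coding is governed by the first extension and zero-rate testing by the second. The extensions coincide for two terminals, but for three their difference can be arbitrarily large. Hence neither approximation is a valid general method of extending finite-alphabet theorems.

The underlying difference between two and three marginals is known in optimal transport. Our examples are built on a pair of distributions due to Petrache [15], and the argument for two marginals follows Pratelli [16] and [15]. A related paradox about expectations is due to Simons [17]. Our contributions are the coding theorems and the operational separations.

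Section II fixes the notation and defines the approximations. The theorems are stated in Section III-A. Section III-B contains the lemmas, and Sections III-C to III-F contain the proofs. All logarithms are binary.

## II. Unified Typicality and Finite Approximations

There are $k\ge2$ terminals, and $[k]=\{1,\dots,k\}$. Each alphabet $\mathcal X_j$ is a finite or infinite initial segment of $\{0,1,2,\dots\}$. The source $Z=(X_1,\dots,X_k)$ is memoryless with distribution $P$ on $\mathcal Z=\prod_j\mathcal X_j$. Throughout, $H(P)<\infty$.

For a nonempty $S\subseteq[k]$, a distribution $R$ and a rate vector $r$, write
$$H_R(S)=H_R(X_S\mid X_{S^c}),\qquad r(S)=\sum_{j\in S}r_j .$$
The notation $R_m\to R$ means convergence in variational distance. The binary entropy function is $h$.

**Definition 1** ([2]). The unified typical set $U^n_{[X_j]\gamma}$ consists of the sequences in $\mathcal X_j^n$ whose type $T$ satisfies
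$$D(T\|P_{X_j})+|H(T)-H(P_{X_j})|\le\gamma .$$
Accordingly, $P_m$ converges to $P$ *in the unified sense* if $D(P_m\|P)+|H(P_m)-H(P)|\to0$.

A typical sequence has probability at least $2^{-n(H(P_{X_j})+\gamma)}$, so the typical set is finite. Besides the joint lower semicontinuity of divergence, we use three known facts.

- **(F1)** For each $\gamma>0$, $P_{X_j}^n(U^n_{[X_j]\gamma})\to1$ [2].
- **(F2)** If $R_m\to R$ and $H(R_m)\to H(R)<\infty$, then the entropy of every marginal converges [3, Theorem 3].
- **(F3)** If $R_m\to R$ and $H_R(S)<\infty$, then $\liminf_m H_{R_m}(S)\ge H_R(S)$ [3, Lemma 6].

**Definition 2.** Let $K_m=\{z:\max_jx_j\le m\}$. The *truncated* source is $\hat P_m=P(\cdot\mid K_m)$. The *merged* source $\bar P_m$ is the distribution of $(\min\{X_j,m\})_{j\in[k]}$.

The truncated sources converge to $P$ in the unified sense.

**Definition 3.** Let $\mathcal C_S(P)$ be the set of distributions $R$ with $R_{X_j}=P_{X_j}$ for all $j\in S$. Let $\mathcal C_S^\circ(P)$ consist of those members that differ from $P$ at only finitely many points. For $0\le E<\infty$ and a distribution $Q$, define
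$$\rho_S(P,E)=\sup\{H_R(S):R\in\mathcal C_S(P),\ D(R\|P)\le E\},\tag{1}$$
$$\tau(P,Q)=\inf\{D(R\|Q):R\in\mathcal C_{[k]}(P)\}.\tag{2}$$
Define $\rho_S^\circ$ and $\tau^\circ$ in the same way with $\mathcal C^\circ$ in place of $\mathcal C$.

On finite alphabets, $\rho^\circ_S=\rho_S$ and $\tau^\circ=\tau$.

## III. Main Results

### A. The Coding Theorems

In a Slepian–Wolf code, terminal $j$ maps $\mathbf x_j\in\mathcal X_j^n$ into a prefix-free set of binary strings. The decoder outputs a list of at most $L$ elements of $\mathcal Z^n$, and an error occurs if the list misses the source sequence. Ordinary decoding is the case $L=1$.

Let $\mathcal R_L(P,E)$ be the set of $r$ such that, for every $\delta>0$ and all large $n$, some code has expected lengths at most $n(r_j+\delta)$ and error probability at most $2^{-n(E-\delta)}$. Let $\sigma_L(P,E)$ be the least sum rate in this region. The least sum rate with $L=1$ and error probability exactly zero is denoted by $\sigma_1(P,\infty)$.

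**Theorem 1.** *Let $H(P)<\infty$ and $0<E<\infty$.*

*(a) If $r\in\mathcal R_L(P,E)$ for some $L$, then $r(S)\ge\rho_S(P,E)$ for every $S$.*

*(b) If $t$ is a positive integer and $r(S)\ge\rho_S(P,E)+E/t$ for every $S$, then $r\in\mathcal R_{t^k}(P,E)$.*

*Thus the closure of $\bigcup_L\mathcal R_L(P,E)$ is $\{r:r(S)\ge\rho_S(P,E)\text{ for all }S\}$.*

In the testing problem, each terminal sends one of at most $2^{n\delta}$ messages to a detector, which decides between $P^n$ and $Q^n$. Let $\beta_n(\delta,\epsilon)$ be the least $Q^n$-probability of accepting $P$, among tests that reject $P$ with $P^n$-probability at most $\epsilon$.

**Theorem 2.** *Let $H(P)<\infty$, $D(P\|Q)<\infty$ and $Q(z)>0$ for all $z$. For every $0<\epsilon<1$,*
$$\lim_{\delta\downarrow0}\liminf_{n}\frac{-\log\beta_n(\delta,\epsilon)}n=\lim_{\delta\downarrow0}\limsup_{n}\frac{-\log\beta_n(\delta,\epsilon)}n=\tau^\circ(P,Q).$$

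The next theorem identifies the limits of the finite-alphabet answers.

**Theorem 3.** *Assume the conditions of Theorem 1 for the statements about $\rho$, and those of Theorem 2 for the statements about $\tau$.*

*(a) Merging gives $\rho_S(\bar P_m,E)\to\rho_S(P,E)$ and $\tau(\bar P_m,\bar Q_m)\to\tau(P,Q)$.*

*(b) Truncation gives $\rho_S(\hat P_m,E)\to\rho^\circ_S(P,E)$ and $\tau(\hat P_m,\hat Q_m)\to\tau^\circ(P,Q)$.*

*(c) If $k=2$, then $\tau^\circ=\tau$. If $|S|\le2$, then $\rho_S^\circ=\rho_S$, and $\rho_S(P_m,E)\to\rho_S(P,E)$ whenever $P_m$ converges to $P$ in the unified sense.*

For two terminals, both approximations therefore give the answers in Theorems 1 and 2. For three terminals this is false.

**Theorem 4.** *Let $E$, $A$ and $\epsilon$ be positive numbers.*

*(a) There is a three-terminal source $P$ with geometric tails such that*
$$\sigma_L(P,E)\ge H(P)+A\quad\text{for every }L,$$
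*whereas every sequence of finitely supported sources $P_m$ converging to $P$ in the unified sense satisfies*
$$\limsup_m\sigma_1(P_m,\infty)\le H(P)+4 .$$

*(b) With sufficiently many terminals, there is a source with geometric tails such that $\sigma_L(P,E)\ge A\limsup_m\sigma_1(P_m,\infty)$ for every $L$ and every such sequence.*

*(c) There are strictly positive three-terminal distributions $P$ and $Q$ of finite entropy with identical marginals, so that $\tau(P,Q)=0$, for which*
$$A-\epsilon\le\tau^\circ(P,Q)\le D(P\|Q)\le A .$$

**Remarks:**

i) Part (a) compares zero-error unique decoding for the approximations with list decoding for the source. It therefore also separates their ordinary rate regions at exponent $E$, and their zero-error regions.

ii) By part (c) and Theorem 2, the classical formula (2) is false for three terminals on countable alphabets. By Theorem 3(a), so is the limit obtained by merging.

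iii) The two problems choose different extensions for a simple reason. A detector can compare the exact types of all terminals, and types have finite support. An encoder must choose its codeword length from its own sequence, so its expected length is the same under every member of $\mathcal C_{[k]}(P)$.

iv) With $t=1$, Theorem 1 determines each constraint for ordinary decoding to within $E$ bits. Lemma 2 below gives $\rho_S(P,E)\to H_P(S)$ as $E\downarrow0$. Hence every interior point of the Slepian–Wolf region has a positive error exponent, with no assumption beyond finite entropy.

### B. Some Lemmas

The first lemma is standard. Its use in place of counting types follows Csiszár [18].

**Lemma 1.** *Let $\mu$ be a distribution on $\mathcal Z^n$, and let $R$ be the average of its $n$ one-letter marginals. For every distribution $Q$,*
$$nD(R\|Q)\le D(\mu\|Q^n),\qquad H_\mu(\mathbf X_S\mid\mathbf X_{S^c})\le nH_R(S).$$

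*Proof.* Apply the chain rule, followed by the convexity of divergence in the first case and the concavity of conditional entropy in the second. ∎

**Lemma 2.** *Suppose $P_m\to P$ and $\limsup_mD(R_m\|P_m)\le E<\infty$. For $j\in S$, suppose $(R_m)_{X_j}\to P_{X_j}$ and $\limsup_mH((R_m)_{X_j})\le H(P_{X_j})$. Then*
$$\limsup_mH_{R_m}(S)\le\rho_S(P,E).$$

*Proof.* For every set $B$,
$$R_m(B)\log\frac1{P_m(B)}\le D(R_m\|P_m)+1 .$$
Since $(P_m)$ is tight, so is $(R_m)$. Pass to a subsequence that attains the upper limit and converges to some $R$. Then $R\in\mathcal C_S(P)$ and $D(R\|P)\le E$. Now use
$$H_{R_m}(S)=\sum_{j\in S}H((R_m)_{X_j})-D\Big(R_m\,\Big\|\,\prod_{j\in S}(R_m)_{X_j}\times(R_m)_{X_{S^c}}\Big).$$
By the hypothesis on the entropies and the lower semicontinuity of divergence, the upper limit is at most $H_R(S)$. ∎

A change at finitely many points can be transferred to every nearby source. This gives a bound in the other direction.

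**Lemma 3.** *If $P_m\to P$ and $E>0$, then $\liminf_m\rho_S(P_m,E)\ge\rho_S^\circ(P,E)$.*

*Proof.* Let $R=P+\Delta\in\mathcal C^\circ_S(P)$ satisfy $D(R\|P)\le E$, and let $0<\lambda<1$. The support of $\Delta$ is finite and lies in the support of $P$. On it, $P+\lambda\Delta\ge(1-\lambda)P>0$. Thus $R_m=P_m+\lambda\Delta$ belongs to $\mathcal C_S(P_m)$ for large $m$.

Only the support of $\Delta$ contributes to $D(R_m\|P_m)$, so
$$D(R_m\|P_m)\to D(P+\lambda\Delta\|P)\le\lambda E<E .$$
By (F3) and concavity,
$$\liminf_m\rho_S(P_m,E)\ge H_{P+\lambda\Delta}(S)\ge\lambda H_R(S).$$
Let $\lambda\uparrow1$. ∎

The next lemma is the only one that needs $|S|\le2$. It is essentially [15, Lemma 3.5], and we include a proof for completeness.

**Lemma 4.** *If $|S|\le2$ and $R\in\mathcal C_S(P)$, there are $R_N\in\mathcal C^\circ_S(P)$ such that $R_N\to R$ and $R_N(z)$ lies between $P(z)$ and $R(z)$ for every $z$.*

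*Proof.* Take $S=\{1,2\}$. For a singleton, replace $x_2$ below by a constant. Put $\Delta=R-P$ and form a directed multigraph on the disjoint union of $\mathcal X_1$ and $\mathcal X_2$. Each $z$ with $\Delta(z)\ne0$ gives an edge of weight $|\Delta(z)|$. It runs from $x_1$ to $x_2$ if $\Delta(z)>0$, and in the opposite direction otherwise. The total weight is at most $2$, and at each vertex the incoming and outgoing weights are equal.

Enumerate the finite simple directed cycles. From each in turn, subtract the largest constant that leaves its weights nonnegative. By dominated convergence, the limiting weights are still balanced. Every cycle now contains an edge of weight zero.

Suppose an edge from $v$ to $v'$ retains positive weight. Let $B$ be the set of vertices reachable from $v'$ along positive edges. Then $v\notin B$, so positive weight enters $B$ and none leaves it. Summing the balance equations over $B$, which is allowed by absolute convergence, gives a contradiction. Hence all the weight has been removed.

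Give the weights removed in the first $N$ steps the signs of $\Delta$, and call the result $\Delta_N$. It has finite support, and its two marginals vanish. Take $R_N=P+\Delta_N$. ∎

The following lemma is the main step in the proof of Theorem 1. The sequences outside $S$ are not required to be typical.

**Lemma 5.** *Fix $S$, $E>0$ and $\delta>0$. Put*
$$U_S=\prod_{j\in S}U^n_{[X_j]\gamma},\qquad M=\big\lceil2^{n(\rho_S(P,E)+\delta)}\big\rceil .$$
*For each value $\mathbf w$ of $\mathbf x_{S^c}$, let $p_S(\mathbf w)$ be the $M$-th largest of the numbers $P^n(\mathbf x_S,\mathbf w)$, $\mathbf x_S\in U_S$, counted with multiplicity. Set $p_S(\mathbf w)=0$ if $|U_S|<M$. For all sufficiently small $\gamma$ and all $n$,*
$$P^n\{(\mathbf x_S,\mathbf w):\mathbf x_S\in U_S,\ P^n(\mathbf x_S,\mathbf w)\le p_S(\mathbf w)\}\le2^{-nE}.\tag{3}$$

*Proof.* By Lemma 2 and Pinsker's inequality, for small $\gamma$ the conditions
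$$D(R\|P)\le E,\quad D(R_{X_j}\|P_{X_j})\le\gamma,\quad H(R_{X_j})\le H(P_{X_j})+\gamma\quad(j\in S)\tag{4}$$
imply $H_R(S)<\rho_S(P,E)+\delta$.

Define
$$\nu(\mathbf x_S,\mathbf w)=\min\{P^n(\mathbf x_S,\mathbf w),p_S(\mathbf w)\}\,\mathbf 1\{\mathbf x_S\in U_S\}.$$
If (3) fails, the total mass of $\nu$ exceeds $2^{-nE}$. Since $\nu\le P^n$, its normalization $\mu$ then satisfies $D(\mu\|P^n)\le nE$.

For each $\mathbf w$ of positive mass, $\nu(\cdot,\mathbf w)$ attains its maximum at $M$ or more points. Hence $H_\mu(\mathbf X_S\mid\mathbf X_{S^c})\ge\log M$. The distribution $R$ of Lemma 1 therefore satisfies $D(R\|P)\le E$ and $H_R(S)\ge\rho_S(P,E)+\delta$.

For $j\in S$, $R_{X_j}$ is an average of types $T$ of typical sequences. By convexity, $D(R_{X_j}\|P_{X_j})\le\gamma$. Each such type also satisfies
$$-\sum_xT(x)\log P_{X_j}(x)=D(T\|P_{X_j})+H(T)\le H(P_{X_j})+\gamma .$$
The left side is linear in $T$ and is at least $H(T)$. Thus $H(R_{X_j})\le H(P_{X_j})+\gamma$. So $R$ satisfies (4), which is a contradiction. ∎

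In the remaining two lemmas, $P$ and $Q$ satisfy the conditions of Theorem 2.

**Lemma 6.** $\tau(\hat P_m,Q)\to\tau^\circ(P,Q)$.

*Proof.* Put $\pi_m=P(K_m)$. The map
$$R'\mapsto R=\pi_mR'+P\mathbf 1_{K_m^c}\tag{5}$$
is a bijection from $\mathcal C_{[k]}(\hat P_m)$ to the members of $\mathcal C_{[k]}(P)$ that agree with $P$ outside $K_m$. These sets increase to $\mathcal C^\circ_{[k]}(P)$. Moreover,
$$D(R\|Q)=\pi_mD(R'\|Q)+\pi_m\log\pi_m+\sum_{z\notin K_m}P(z)\log\frac{P(z)}{Q(z)} .$$
The last two terms tend to zero and do not depend on $R'$. Minimize over $R'$ and let $m\to\infty$. ∎

**Lemma 7.** *Let $T_n$ be the joint type of $n$ independent samples from $P$. Then $\tau(T_n,Q)$ converges almost surely to a constant that is at least $\tau^\circ(P,Q)$.*

*Proof.* The function $\tau(\cdot,Q)$ is convex, and
$$0\le\tau(T_n,Q)\le D(T_n\|Q)\le-\sum_zT_n(z)\log Q(z).$$
The right side has finite mean $H(P)+D(P\|Q)$.

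Let $\mathcal F_n$ be the $\sigma$-field generated by $T_n,Z_{n+1},Z_{n+2},\dots$. By symmetry, $\mathbf E[T_n\mid\mathcal F_{n+1}]=T_{n+1}$. Thus $\tau(T_n,Q)$ is a nonnegative backward submartingale, and it converges almost surely and in mean. The limit is constant by the Hewitt–Savage law. It remains to prove $\mathbf E\,\tau(T_n,Q)\ge\tau^\circ(P,Q)$.

For each type $T$, let $R_T$ attain $\tau(T,Q)$. Its support is finite. For a finite set $\mathcal T$ of types, put
$$R=\mathbf E\big[R_{T_n}\mathbf 1\{T_n\in\mathcal T\}+T_n\mathbf 1\{T_n\notin\mathcal T\}\big].$$
Since $\mathbf E\,T_n=P$, we have $R\in\mathcal C^\circ_{[k]}(P)$. By convexity,
$$\tau^\circ(P,Q)\le\mathbf E\,\tau(T_n,Q)+\mathbf E\big[D(T_n\|Q)\mathbf 1\{T_n\notin\mathcal T\}\big].$$
The last term vanishes as $\mathcal T$ increases to the set of all types of length $n$. ∎

### C. Proof of Theorem 1

*Part (a).* Let $R\in\mathcal C_S(P)$ satisfy $D(R\|P)<E$. Choose $\delta>0$ with $D(R\|P)+2\delta<E$, and take codes as in the definition of $\mathcal R_L(P,E)$. Their error probability under $R^n$ is at most
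$$R^n\Big\{\log\frac{R^n(\mathbf Z)}{P^n(\mathbf Z)}>n\big(D(R\|P)+\delta\big)\Big\}+2^{n(D(R\|P)+\delta)}\,2^{-n(E-\delta)},$$
which tends to zero.

Put $a=H_R(S)$, which is finite. Fix $\mathbf x_{S^c}$. By Kraft's inequality, at most $L2^{n(a-2\delta)}$ values of $\mathbf x_S$ are decoded correctly with total codeword length at most $n(a-2\delta)$ at the terminals in $S$. On the other hand,
$$R^n(\mathbf X_S\mid\mathbf X_{S^c})\le2^{-n(a-\delta)}$$
with $R^n$-probability tending to one. Hence the total length exceeds $n(a-2\delta)$ with $R^n$-probability tending to one.

For $j\in S$, the expected length at terminal $j$ is the same under $R^n$ and $P^n$. Letting $n\to\infty$ and then $\delta\to0$ gives $r(S)\ge H_R(S)$. If $D(R\|P)=E$, apply this to $\lambda R+(1-\lambda)P$, use concavity, and let $\lambda\uparrow1$.

*Part (b).* Fix $\delta>0$, and choose $\gamma$ so that Lemma 5 holds for every $S$. Assign to each sequence in $U^n_{[X_j]\gamma}$ a uniform label of $\lceil n(r_j+\delta)\rceil$ bits, independently over all sequences and terminals.

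Terminal $j$ first sends a flag saying whether $\mathbf x_j$ is typical. It then sends the label if so, and a Shannon codeword for $\mathbf x_j$ otherwise. The variables $-n^{-1}\log P^n_{X_j}(\mathbf X_j)$ converge in mean, so by (F1) the second case contributes $o(n)$ to the expected length.

Call $\mathbf z$ *regular* if $P^n(\mathbf z)>0$ and $P^n(\mathbf z)>p_S(\mathbf x_{S^c})$ for every $S$ with $\mathbf x_S\in U_S$. By Lemma 5, the source sequence is regular except with probability at most $2^k2^{-nE}$. The decoder lists the regular sequences that produce the received messages, provided there are at most $t^k$ of them.

Fix a regular source sequence $\mathbf z^0$, and suppose more than $t^k$ regular sequences produce its messages. The components of any $t$ sequences can be combined in at most $t^k$ ways. We can therefore choose $\mathbf z^1,\dots,\mathbf z^t$ among the candidates so that, for each $i$, the set
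$$S_i=\{j:\mathbf x_j^i\notin\{\mathbf x_j^0,\dots,\mathbf x_j^{i-1}\}\}$$
is nonempty. For $j\in S_i$, both $\mathbf x^i_j$ and $\mathbf x^0_j$ are typical, since an atypical sequence is identified by its message.

We now count such chains. Given the earlier sequences, there are at most $2^k$ choices of $S_i$ and at most $t^k$ choices of the components outside $S_i$. By regularity, there are then at most $2^{n(\rho_{S_i}(P,E)+\delta)}$ choices of the components in $S_i$.

The labels of these new components are independent of the earlier labels. They match those of $\mathbf z^0$ with probability at most
$$2^{-n(r(S_i)+\delta)}\le2^{-n(\rho_{S_i}(P,E)+\delta+E/t)} .$$
The expected number of matching chains is thus at most $\big((2t)^k2^{-nE/t}\big)^t$.

Consequently, some choice of labels has error probability at most $\big(2^k+(2t)^{kt}\big)2^{-nE}$. The codeword lengths do not depend on that choice. ∎

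### D. Proof of Theorem 2

*Achievability.* Fix $\delta>0$. Since the entropy is finite, we can choose $m$ such that
$$\sum_{x>m}P_{X_j}(x)\lceil-\log P_{X_j}(x)\rceil<\delta/2\qquad\text{for all }j .$$
Each terminal sends the counts of the symbols $0,\dots,m$ and the Shannon codewords of its other symbols. If those codewords need more than $n\delta/2$ bits, or a symbol of zero probability occurs, it reports failure. For large $n$ this uses at most $2^{n\delta}$ messages, and the probability of failure under $P^n$ tends to zero.

If no terminal fails, the detector knows the marginal types and hence $\tau(T_n,Q)$. It accepts $P$ exactly when no terminal fails and $\tau(T_n,Q)\ge\tau^\circ(P,Q)-\delta$. By Lemma 7, this occurs with $P^n$-probability tending to one.

Let $B$ be the set of sequences with one accepted tuple of marginal types. Applying Lemma 1 to $Q^n(\cdot\mid B)$ gives
$$-\log Q^n(B)\ge n\big(\tau^\circ(P,Q)-\delta\big).$$
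There are at most $2^{kn\delta}$ accepted tuples, so the exponent is at least $\tau^\circ(P,Q)-(k+1)\delta$.

*Converse.* We first fix the rare symbols, and then use the blowing-up argument of [13]. Let $\mathcal A$ be the acceptance region of a test, with $P^n(\mathcal A)\ge c=1-\epsilon$ and $Q^n(\mathcal A)=\beta$.

Choose $m$ with $\eta=P(K_m^c)<1/4$. Put $P''=P(\cdot\mid K_m^c)$ and
$$e_m=\eta D(P''\|Q)=\sum_{z\notin K_m}P(z)\log\frac{P(z)}{Q(z)}-\eta\log\eta ,$$
with $e_m=0$ if $\eta=0$. Then $e_m\to0$. Fix $0<\gamma<1/(2k)$ and $0<\delta<\gamma^2/(2k)$.

Under $P^n$, let $J$ be the set of positions with values in $K_m$, and let $\mathbf s$ be the values at the other positions. Put $N=|J|$. Let $\mathcal A_{J,\mathbf s}\subseteq\mathcal Z^N$ be the corresponding section of $\mathcal A$. Then
$$\mathbf E\,\hat P_m^N(\mathcal A_{J,\mathbf s})\ge c,\qquad \mathbf E\Big[\frac{Q^{n-N}(\mathbf s)}{(P'')^{n-N}(\mathbf s)}\,Q^N(\mathcal A_{J,\mathbf s})\Big]\le\beta .$$
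The first random variable is at least $c/2$ with probability at least $c/2$. The second is at most $n\beta$ with probability at least $1-1/n$. Together with the law of large numbers, this gives, for large $n$, a section $\mathcal A'$ with $n/2\le N\le n$ and
$$\hat P_m^N(\mathcal A')\ge c/2,\qquad Q^N(\mathcal A')\le n\beta\,2^{n(e_m+\gamma)} .\tag{6}$$

The set $\mathcal A'\cap K_m^N$ is a union of at most $2^{kn\delta}$ product sets. One of them, $B=\prod_jB_j$, has $\hat P_m^N$-probability at least $(c/2)2^{-2kN\delta}$.

For a product measure $\mu$ on $N$ coordinates and the Hamming distance $d_H$, McDiarmid's inequality [19] gives
$$\mu(C)\,\mu\{\mathbf x:d_H(\mathbf x,C)\ge\gamma N\}\le e^{-\gamma^2N}\qquad\text{for every set }C.$$
Let $R$ attain $\tau_m=\tau(\hat P_m,Q)$. It has the marginals of $\hat P_m$. Hence, with $R^N$-probability tending to one, every $\mathbf X_j$ is within distance $\gamma N$ of $B_j$ and
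$$\log\frac{R^N(\mathbf Z)}{Q^N(\mathbf Z)}\le N(\tau_m+\gamma).$$
The $k\gamma N$-neighborhood of $B$ therefore has $Q^N$-probability at least $2^{-N(\tau_m+\gamma)-1}$.

Put $q_0=\min_{z\in K_m}Q(z)>0$. For a fixed set $I$ of positions, the sequences agreeing with some member of $B$ outside $I$ have $Q^N$-probability at most $q_0^{-|I|}Q^N(B)$. A union bound over the sets $I$ of size $\lfloor k\gamma N\rfloor$ yields
$$2^{-N(\tau_m+\gamma)-1}\le2^{Nh(k\gamma)}q_0^{-k\gamma N}Q^N(B).$$
Combining this with (6),
$$\limsup_n\frac{-\log\beta_n(\delta,\epsilon)}n\le\tau_m+e_m+2\gamma+h(k\gamma)-k\gamma\log q_0 .$$
Let $\delta\to0$, then $\gamma\to0$, and finally $m\to\infty$. Lemma 6 completes the proof. ∎

### E. Proof of Theorem 3

*Part (a).* Merging does not increase the marginal entropies. Lemma 2 therefore gives $\limsup_m\rho_S(\bar P_m,E)\le\rho_S(P,E)$. If $R$ is feasible in (1), then $\bar R_m$ is feasible for $\bar P_m$ by data processing. Since $\bar R_m\to R$, (F3) gives the reverse inequality.

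Data processing also gives $\tau(\bar P_m,\bar Q_m)\le\tau(P,Q)$. The minimizers for $(\bar P_m,\bar Q_m)$ are tight because their marginals converge, and their limit points belong to $\mathcal C_{[k]}(P)$. Lower semicontinuity of divergence gives the reverse inequality.

*Part (b).* Let $R'$ be feasible for $\rho_S(\hat P_m,E)$, and define $R$ by (5). Then $R\in\mathcal C_S^\circ(P)$, and
$$D(R\|P)=\pi_mD(R'\|\hat P_m)\le E,\qquad H_R(S)\ge\pi_mH_{R'}(S).$$
Thus $\pi_m\rho_S(\hat P_m,E)\le\rho^\circ_S(P,E)$, and Lemma 3 supplies the matching lower bound. The statement about $\tau$ follows from Lemma 6, since
$$\tau(\hat P_m,\hat Q_m)=\tau(\hat P_m,Q)+\log Q(K_m).$$

*Part (c).* Given $R\in\mathcal C_S(P)$, take $R_N$ from Lemma 4. Up to the factor $\log e$, a divergence is a sum of terms $v\ln(v/p)-v+p$, each nonnegative and convex in $v$.

It follows that $D(R_N\|P)\le D(R\|P)$. With (F3), this proves $\rho_S^\circ=\rho_S$. Similarly, if $D(R\|Q)<\infty$, each term of $D(R_N\|Q)$ is at most the sum of the corresponding terms of $D(P\|Q)$ and $D(R\|Q)$. Dominated convergence gives $D(R_N\|Q)\to D(R\|Q)$, so $\tau^\circ=\tau$ when $k=2$.

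Finally, convergence in the unified sense implies $P_m\to P$ and, by (F2), convergence of the marginal entropies. The last assertion now follows from Lemmas 2 and 3. ∎

### F. Proof of Theorem 4

Call $(0,0,0)$ the triple of level $0$. For $\ell\ge1$, the three permutations of $(\ell-1,\ell-1,\ell)$ are the triples of level $\ell$. For $0\le\theta\le1$, let $\Gamma_\theta$ give each triple of level $\ell$ the probability
$$\theta\,2^{-\ell-1}\quad(\ell\text{ odd}),\qquad(1-\theta)\,2^{-\ell-1}\quad(\ell\text{ even}).$$
The odd levels have total probability $\theta$, and the even levels have $1-\theta$. Up to relabeling, $\Gamma_0$ and $\Gamma_1$ are the two distributions in [15, Section 2.1].

A given coordinate equals $v$ in one triple of level $v$ and in two triples of level $v+1$. Every marginal is therefore the geometric distribution $2^{-v-1}$, of entropy $2$, whatever the value of $\theta$. Also, $H(\Gamma_{1/2})=\mathbf E[\ell+2]=7/2$.

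Define $b(0)=0$ and $b(\ell)=\mathbf 1\{\ell\text{ odd}\}-2b(\ell-1)$. Then $|b(v)|\le2^v$, and every triple $\xi$ of level $\ell$ satisfies
$$\phi(\xi):=b(\xi_1)+b(\xi_2)+b(\xi_3)=\mathbf 1\{\ell\text{ odd}\}.\tag{7}$$
For a finitely supported distribution on these triples, the marginals thus determine the probability of an odd level. This fails for $\Gamma_\theta$, under which $b$ is not integrable.

*The sources for (a) and (b).* Let $k=3u$, and divide the terminals into three classes of size $u$. Write $c(j)$ for the class of terminal $j$. Fix $u\le d\le k$ and distinct elements $\alpha_1,\dots,\alpha_k$ of a finite field $\mathbb F_q$.

Draw $\xi\sim\Gamma_\theta$. If its level is odd, let $f$ be a uniform polynomial over $\mathbb F_q$ of degree less than $d$. Otherwise let $f$ be a uniform constant. Terminal $j$ observes
$$X_j=(\xi_{c(j)},Y_j),\qquad Y_j=f(\alpha_j).$$
Denote this source by $\Pi_\theta$. With the pairs numbered lexicographically, its marginals have geometric tails. They do not depend on $\theta$, and
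$$H(\Pi_\theta)=H(\Gamma_\theta)+\big(1+\theta(d-1)\big)\log q .\tag{8}$$
Moreover, $D(\Pi_{\theta'}\|\Pi_\theta)$ is the binary divergence between $\theta'$ and $\theta$. Whenever it is at most $E$, Theorem 1(a) gives
$$\sigma_L(\Pi_\theta,E)\ge\big(1+\theta'(d-1)\big)\log q .\tag{9}$$

*Zero-error codes for the approximations.* Let $\tilde P$ have finite support contained in that of $\Pi_\theta$. Let $\tilde\theta$ be its probability of an odd level. We claim that
$$\sigma_1(\tilde P,\infty)\le\sum_{j=1}^kH_{\tilde P}(\xi_{c(j)})+\max\Big\{1+\tilde\theta(d-1),\frac{3(d-u)}2\Big\}\log q+\frac k{k-d+1}.\tag{10}$$

Fix $\gamma>0$. Each terminal sends a Shannon codeword for its $\xi$-sequence. It also sends a flag saying whether the average of $b$ over that sequence is within $\gamma$ of $\mathbf E_{\tilde P}\,b(\xi_{c(j)})$. If it passes this test, it sends $G_j\mathbf y_j$, where $G_j$ is an $s\times n$ matrix over $\mathbb F_q$. Otherwise it sends $\mathbf y_j$ in full. Since the support is finite, each test is passed with probability tending to one.

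Suppose two distinct source sequences produce the same messages. Their $\xi$-sequences agree. Let $J$ be the set of positions of odd level. Let $\mathbf e_j$ be the difference of their $\mathbf y_j$-sequences, and put $S=\{j:\mathbf e_j\ne0\}$. Every $j\in S$ has passed its test and satisfies $G_j\mathbf e_j=0$. Counting the roots of a polynomial shows that $|S|\ge k-d+1$.

For given $J$ and $S$, the possible differences lie in a space of dimension
$$\kappa=|J|\,(d-k+|S|)+(n-|J|)\,\mathbf 1\{S=[k]\}.$$
There are two cases.

- If $|S|>2u$, then $S$ meets all three classes, so (7) gives $|J|\le n(\tilde\theta+3\gamma)$. Since $d-k+|S|\le d|S|/k$,
$$\kappa\le\frac{n|S|}k\big(1+(\tilde\theta+3\gamma)(d-1)\big).$$
- If $|S|\le2u$, then, since $(d-k+|S|)/|S|$ is nondecreasing in $|S|$,
$$\kappa\le n|S|\,\frac{d-u}{2u}=\frac{n|S|}k\cdot\frac{3(d-u)}2 .$$

In both cases $\kappa\le n|S|a/k$, where
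$$a=\max\{1+(\tilde\theta+3\gamma)(d-1),\ 3(d-u)/2\}.$$

Choose the matrices independently and uniformly. A given difference is annihilated with probability $q^{-s|S|}$. There are at most $2^{n+k}$ pairs $(J,S)$. For $s\ge na/k$, the expected number of annihilated differences is therefore at most
$$2^{n+k}q^{-(k-d+1)(s-na/k)} .$$
This is less than one when
$$s=\Big\lceil\frac{na}k+\frac{n+k+1}{(k-d+1)\log q}\Big\rceil .$$
Some choice of matrices then gives a zero-error code. Letting $n\to\infty$ and then $\gamma\to0$ proves (10).

We use the parameters $(u,d,\theta)=(1,2,1/2)$ and $(u,u,1/u)$ with $u\ge2$. Both choices satisfy
$$\frac{3(d-u)}2\le1+\theta(d-1),\qquad \frac k{k-d+1}\le\frac32 .$$
Let finitely supported $P_m$ converge to $\Pi_\theta$ in the unified sense. Their supports eventually lie in that of $\Pi_\theta$, and their probabilities of an odd level tend to $\theta$. By (F2), $H_{P_m}(\xi_{c(j)})\to2$. Hence (10) gives
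$$\limsup_m\sigma_1(P_m,\infty)\le\big(1+\theta(d-1)\big)\log q+2k+\tfrac32 .\tag{11}$$

*Part (a).* Take $(u,d,\theta)=(1,2,1/2)$ and $P=\Pi_{1/2}$. By (8), $H(P)=\frac72+\frac32\log q$, so the right side of (11) equals $H(P)+4$. Choose $\theta'>1/2$ with $1-h(\theta')\le E$. By (9),
$$\sigma_L(P,E)\ge H(P)-\tfrac72+\big(\theta'-\tfrac12\big)\log q .$$
This exceeds $H(P)+A$ for large $q$.

*Part (b).* Take $d=u$, $\theta=1/u$ and $\theta'=E/\log u$. For large $u$, we have $\theta\le\theta'\le1$ and $1+\theta'(u-1)\ge3A$. The binary divergence is then at most $\theta'\log(1/\theta)=E$. Choose $q$ with $\log q\ge2k+3/2$. The right side of (9) is at least $3A\log q$, and that of (11) is at most $3\log q$.

*Part (c).* Let $\Lambda(\xi)$ be proportional to $2^{-4^{\xi_1}-4^{\xi_2}-4^{\xi_3}}$ on all triples of nonnegative integers. Put $\theta=2^{-A}$ and, for $0<\eta<1$,
$$P=(1-\eta)\Gamma_1+\eta\Lambda,\qquad Q=(1-\eta)\Gamma_\theta+\eta\Lambda .$$
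These distributions are strictly positive, have finite entropy, and have the same marginals. Since $P\le Q/\theta$, we have $D(P\|Q)\le A$, and clearly $\tau^\circ(P,Q)\le D(P\|Q)$.

Define $\phi(\xi)=b(\xi_1)+b(\xi_2)+b(\xi_3)$ on all triples. It has all exponential moments under $\Lambda$. If $R\in\mathcal C^\circ_{[3]}(P)$, then $R-P$ has finite support and vanishing marginals, so $\mathbf E_R\phi=\mathbf E_P\phi$. For $\lambda>0$, the variational inequality
$$D(R\|Q)\ge\lambda\mathbf E_R\phi-\log\mathbf E_Q2^{\lambda\phi}$$
and (7) give
$$\tau^\circ(P,Q)\ge\lambda\big(1-\eta+\eta\mathbf E_\Lambda\phi\big)-\log\Big[(1-\eta)(1-\theta+\theta2^\lambda)+\eta\mathbf E_\Lambda2^{\lambda\phi}\Big].$$
As $\eta\to0$, the right side tends to $\lambda-\log(1-\theta+\theta2^\lambda)$. This in turn tends to $A$ as $\lambda\to\infty$. Choosing first $\lambda$ large and then $\eta$ small completes the proof. ∎

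## IV. Conclusion

For countable sources of finite entropy, we have determined the large-list Slepian–Wolf region at every positive error exponent. We have also determined the zero-rate testing exponent against every strictly positive alternative at finite divergence. With two terminals, these answers are reached both by merging and by truncation. With three or more, merging is correct in the first problem and truncation in the second, and the other choice can be wrong by an arbitrary amount.

Two questions remain. For unique decoding, our bounds on the Slepian–Wolf constraints differ by $E$, so we have not proved continuity of that region for two terminals. Also, the discontinuity in Theorem 4(a) needs a positive error exponent. We do not know whether the rate region of a general source network can be discontinuous in the unified sense when the error probability is only required to vanish.
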